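# Iterated Orthogonalized Tensor Deflation Recovers Arbitrarily Correlated Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor deflation extracts the components of a low-rank tensor through successive rank-one approximations. It is exact for orthogonal components and biased for correlated ones. Seddik, Mahfoud and Debbah reduced this bias in a rank-two model by tuning a single relaxed projection step. We prove that *repeating* the relaxed step on two modes removes the bias entirely. The result holds for every rank and at arbitrarily strong correlations, provided the factors are linearly independent in two modes and pairwise non-collinear in the third. It needs no tuning, no whitening and no knowledge of the rank. Nor does it need best rank-one approximations: local maxima within a constant factor of the optimum suffice. With a small constant parameter and a slightly stronger local search, convergence is linear and the number of steps is polylogarithmic in the condition number. For spiked tensors, we obtain recovery to any prescribed accuracy at a dimension-free signal strength, and an oracle inequality against tuned deflation methods.

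## 1. Introduction

Many estimation problems in machine learning and signal processing amount to finding the rank-one terms of a low-rank tensor (Anandkumar et al., 2014a). The single-term case is captured by the *spiked tensor model* of Montanari & Richard (2014), where the best rank-one approximation is now well understood (Jagannath et al., 2020; Seddik et al., 2024). For several terms, the natural approach is *deflation*: compute a rank-one approximation, remove it, and start again.

For matrices, this produces the singular value decomposition. For tensors it generally fails. Subtracting a best rank-one approximation can increase the rank (Stegeman & Comon, 2010). A decomposition can be peeled off in any order exactly when every two of its terms are orthogonal in at least two modes (Ribot et al., 2024; see also Vannieuwenhoven et al., 2014). With correlated components, already the first approximation is a mixture of them, however strong the signal (Seddik et al., 2022).

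One remedy is to orthogonalize or diagonalize the problem by global linear algebra. Examples are Jennrich's algorithm (Harshman, 1970; Leurgans et al., 1993), whitening (Anandkumar et al., 2014a) and the subspace power method (Kileel & Pereira, 2025). Without such a step, the global guarantees known to us for power iteration and its orthogonalized variants require nearly orthogonal components (Anandkumar et al., 2014b; Sharan & Valiant, 2017). Convergence of the cyclic deflation of da Silva et al. (2015) rests on a conjecture. The adaptive-metric method of Singh & Solomonik (2022) comes with a local guarantee.

Seddik, Mahfoud & Debbah (2023) took another route. They replaced the projection $I-uu^\top$ of orthogonalized deflation (Mackey, 2008) by $I-\gamma uu^\top$. For a rank-two spiked tensor, they chose $\gamma$ by solving asymptotic equations, derived under convergence assumptions, with estimated model parameters. The improvement they observed raises a basic question: *can relaxed deflation recover correlated components exactly, at any rank, and without knowing the model?*

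We show that it can. A relaxed step is invertible, so it changes the geometry of the problem without discarding information. When repeated, such steps make the unknown components orthogonal in two modes.

**Key contributions:**

1. For any step sizes with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, the rank-one approximations, mapped back to the original coordinates, converge to the true terms and visit all of them. This holds for arbitrary local maxima within a constant factor of the optimum (Theorem 3.2).
2. With a small constant $\gamma$, convergence is linear, and the whole procedure can be run with polynomially many matrix singular vector computations (Theorem 3.4 and Proposition 3.5). The use of two modes and the smallness of $\gamma$ are both necessary (Proposition 3.6).
3. The method tolerates a dimension-free level of noise (Theorem 3.7). At constant signal strength, under a non-degeneracy condition, it can be made asymptotically at least as accurate as every estimator in a given finite family, including deflation with the oracle's choice of $\gamma$ on a grid (Theorem 3.8).

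The tensors we cover are those covered by Jennrich's algorithm, and we claim no gain in speed over it. What is new, to our knowledge, is that rank-one deflation converges globally on this whole class.

Several ingredients are classical. The map $I-\gamma uu^\top$ is a space dilation in the sense of Shor (1970), and Lemma A.3 is a volume argument of the kind used for ellipsoidal rounding (Khachiyan, 1996). Approaching a normal form through changes of basis also underlies norm-reducing eigenvalue methods (Eberlein, 1962) and operator scaling (Gurvits, 2004). The new ingredients are the potential of Lemma A.1 and the rigidity argument of Appendix B.1.

## 2. Notations and Background

We write $[r]=\{1,\dots,r\}$. The Euclidean norm is $|x|$, and $\bar x=x/|x|$. For a matrix $M$, $\|M\|$ is the operator norm, $\operatorname{cond}(M)$ is the ratio of its extreme singular values, and $\operatorname{sym}M=(M+M^\top)/2$. The letters $c,C$ denote positive absolute constants.

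### 2.1. Tensor Notations and Contractions

**Contractions:** A tensor $\mathcal T\in\mathbb R^{p_1\times p_2\times p_3}$ is identified with its trilinear form. We write $\mathcal T(w)$ for the matrix $\mathcal T(\cdot,\cdot,w)$. The product $\mathcal T\times_1A\times_2B$ is the form $(u,v,w)\mapsto\mathcal T(A^\top u,B^\top v,w)$.

**Norms:** The Frobenius norm is $\|\mathcal T\|_F$, and the spectral norm is $\|\mathcal T\|=\max_{|w|=1}\|\mathcal T(w)\|$.

### 2.2. Rank-one Approximations

**Best approximations:** A unit triple $(u,v,w)$ maximizing $\lambda=\mathcal T(u,v,w)$ gives a best rank-one approximation $\lambda\,u\otimes v\otimes w$. Finding one is NP-hard in general (Hillar & Lim, 2013).

**Second-order points:** A unit triple with $\lambda=\mathcal T(u,v,w)>0$ is a *second-order point* if
$$\mathcal T(\cdot,v,w)=\lambda u,\qquad \mathcal T(u,\cdot,w)=\lambda v,\qquad \mathcal T(u,v,\cdot)=\lambda w,\tag{1}$$
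and, for all $u'\perp u$, $v'\perp v$ and $w'\perp w$,
$$2\big[\mathcal T(u',v',w)+\mathcal T(u',v,w')+\mathcal T(u,v',w')\big]\le\lambda\big(|u'|^2+|v'|^2+|w'|^2\big).\tag{2}$$
Every local maximum with positive value is a second-order point. Taking $w'=0$ in (2) shows that $(u,v)$ is a leading singular pair of $\mathcal T(w)$.

**SVD initialization:** Suppose $\mathcal T$ has rank at most $r$. Let $w$ be a unit vector maximizing $\|\mathcal T(w)\|_F$, that is, a leading singular vector of the third unfolding. Then $\|\mathcal T(w)\|\ge\|\mathcal T\|/\sqrt r$. Any ascent method, such as power iteration, started from $w$ and a leading singular pair of $\mathcal T(w)$ therefore keeps $\lambda\ge\|\mathcal T\|/\sqrt r$.

## 3. Model & Main Results

### 3.1. Low-rank Tensor Model with Correlated Components

For $r\ge2$, consider the signal
$$\mathcal S=\sum_{j=1}^r\mathcal S_j,\qquad \mathcal S_j=x_j\otimes y_j\otimes z_j,\qquad |z_j|=1.\tag{3}$$
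The signal strengths are $\beta_j=|x_j||y_j|$. Let $X$ and $Y$ be the matrices with columns $x_j$ and $y_j$.

**Assumption 3.1.** The matrices $X,Y$ have full column rank, and no two $z_j$ are collinear. We fix $\kappa<\infty$ and $\Delta>0$ such that
$$\operatorname{cond}(X)\operatorname{cond}(Y)\le\kappa,\qquad \sin\angle(z_i,z_j)\ge\Delta\quad(i\ne j).$$

The $z_j$ may be linearly dependent. The rank-two signal of Seddik et al. (2023), with positive strengths, satisfies the assumption at every correlation $\alpha\in[0,1)$. Tensors of higher order are covered by grouping their modes into three.

A family of tensors is called *$\varepsilon$-accurate for $\mathcal S$* if each member lies within Frobenius distance $\varepsilon\|\mathcal S_j\|_F$ of some $\mathcal S_j$, and every $\mathcal S_j$ is approximated in this sense by some member.

### 3.2. Analysis of Iterated Orthogonalized Deflation

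Given an input $\mathcal T$ and steps $\gamma_k\in(0,1/2]$, start from $A_0=I$ and $B_0=I$. At step $k$, select a unit triple $(u_k,v_k,w_k)$ for the tensor $\mathcal T_k=\mathcal T\times_1A_k\times_2B_k$. Write $\lambda_k=\mathcal T_k(u_k,v_k,w_k)$, and set
$$A_{k+1}=(I-\gamma_ku_ku_k^\top)A_k,\qquad B_{k+1}=(I-\gamma_kv_kv_k^\top)B_k.\tag{4}$$
The *output* of the step is
$$\mathcal R_k=A_k^{-1}u_k\otimes B_k^{-1}v_k\otimes\mathcal T_k(u_k,v_k,\cdot).\tag{5}$$
Under (1), this is the approximation $\lambda_k\,u_k\otimes v_k\otimes w_k$ expressed in the original coordinates. In this subsection the input is $\mathcal T=\mathcal S$.

#### 3.2.1. Global Convergence from Local Maxima

**Theorem 3.2.** Let Assumption 3.1 hold, and let $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Suppose each $(u_k,v_k,w_k)$ is a second-order point of $\mathcal T_k$ with $\lambda_k\ge\chi\|\mathcal T_k\|$, for some fixed $\chi>0$. Then:

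1. The angles between distinct columns of $A_kX$, and between distinct columns of $B_kY$, tend to $\pi/2$.
2. There are indices $J_k\in[r]$ such that $\|\mathcal R_k-\mathcal S_{J_k}\|_F\to0$.
3. Every $j\in[r]$ equals $J_k$ for infinitely many $k$.

*Proof.* See Appendix B.1.

Thus the accumulation points of $(\mathcal R_k)$ are exactly $\mathcal S_1,\dots,\mathcal S_r$, with their correct weights. The single schedule $\gamma_k=(k+3)^{-2/3}$ works for all such tensors. The local maxima may be chosen adversarially, and SVD initialization supplies $\chi=r^{-1/2}$.

The mechanism is as follows. Let $y_j^*$ be the basis dual to the $y_j$. Every slice $\mathcal S(w)$ maps $y_j^*$ to a multiple of $x_j$. A leading singular pair $(u,v)$ of the slice therefore satisfies $|\langle\bar x_j,u\rangle|\ge|\langle\bar y_j^*,v\rangle|$. To first order in $\gamma$, a step shrinks $x_j$ at least as fast as it stretches $y_j^*$. The same holds with the modes exchanged. Hence $\prod_j|x_j||x_j^*||y_j||y_j^*|$, which equals one exactly when both families are orthogonal, cannot increase to first order. The main difficulty is to show that it cannot stall above one.

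#### 3.2.2. Linear Rate and Polynomial Complexity

For a quantitative statement, we ask that $w_k$ be nearly optimal in a neighborhood of fixed size.

**Definition 3.3.** Let $0<t\le\Delta/4$. A unit vector $w$ is a *$t$-peak* of $\mathcal T$ if
$$\|\mathcal T(w+h)\|\le(1+t\Delta/8)\,\|\mathcal T(w)\|\qquad\text{for all }h\perp w,\ |h|\le t.$$

Since $\sqrt{1+t^2}\le1+t^2/2$, a best rank-one approximation gives a $\Delta/4$-peak.

**Theorem 3.4.** There are absolute constants $c,C$ such that the following holds under Assumption 3.1. Put $\Lambda=r\log(2\kappa/t)$, and take a constant step and a block length
$$0<\gamma\le c\,t\Delta/\Lambda^2,\qquad K=\lceil C\Lambda^2/\gamma\rceil.$$
Suppose each $w_k$ is a $t$-peak of $\mathcal T_k$ and $(u_k,v_k)$ is a leading singular pair of $\mathcal T_k(w_k)$. Then for $\varepsilon\in(0,1)$ and every integer
$$m\ge C\,\frac{\Lambda+\log(1/\varepsilon)}{t\Delta},$$
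the $m$-th block of outputs $\{\mathcal R_k:\ mK\le k<(m+1)K\}$ is $\varepsilon$-accurate for $\mathcal S$.

*Proof.* See Appendix B.2.

**Proposition 3.5.** For a nonzero tensor of rank at most $r$, Algorithm 1 finds a $\Delta/(8r)$-peak using $O(r^2\Delta^{-2}\log r)$ leading singular pairs of matrices.

*Proof.* See Appendix B.3.

In exact arithmetic, all terms are therefore recovered with $\operatorname{poly}(r,1/\Delta,\log\kappa,\log(1/\varepsilon))$ matrix computations. No global tensor optimization is needed.

#### 3.2.3. Necessity of Two Modes and Small Steps

**Proposition 3.6.**

1. Let $r=2$, let Assumption 3.1 hold, and suppose $\langle y_1,y_2\rangle\langle z_1,z_2\rangle\ne0$. If only the first mode is deflated, using triples that satisfy (1), the outputs stay bounded away from $\mathcal S_1$ and $\mathcal S_2$.
2. For every $\gamma\in(0,1/2]$ there is a rank-two signal, with $\Delta^2\ge\gamma/4$ and $\kappa\le4/\Delta^2$, on which (4) with constant step $\gamma$ and best rank-one approximations produces outputs bounded away from both terms.

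*Proof.* See Appendix B.3.

On the signals of the second part, Theorem 3.4 gives convergence for steps below $c\Delta^2/\log^2(2/\Delta)$. Its dependence of the step size on $\Delta$ is thus sharp up to logarithms.

### 3.3. Improved Deflation of Spiked Tensors

We now return to noisy observations, and first run the iteration unchanged.

**Theorem 3.7.** Fix $r,\kappa,\Delta$ and $\varepsilon\in(0,1)$. There are $\gamma,K,m$ and $\nu>0$, independent of the dimensions, with the following property. Let $\mathcal S$ satisfy Assumption 3.1 and let $\|\mathcal E\|\le\nu\|\mathcal S\|$. Run (4) on $\mathcal S+\mathcal E$ with constant step $\gamma$ and best rank-one approximations. Then the $m$-th block of $K$ outputs is $\varepsilon$-accurate for $\mathcal S$.

*Proof.* See Appendix B.4.

Consider the spiked model
$$\mathcal T=\mathcal S+\mathcal W/\sqrt n,\qquad n=p_1+p_2+p_3,\tag{6}$$
where $\mathcal W$ has independent standard Gaussian entries. The Sudakov–Fernique inequality gives $\mathbb E\|\mathcal W\|\le\sum_i\sqrt{p_i}\le\sqrt{3n}$. By Gaussian concentration, $\|\mathcal W\|\le2\sqrt n$ with probability at least $1-e^{-n/30}$. So Theorem 3.7 applies, with this probability, once $\|\mathcal S\|\ge2/\nu$.

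At a fixed signal strength, one also wants to compete with the best tuned method. Let $\mathcal A$ be any procedure returning three subspaces $V_i\subset\mathbb R^{p_i}$ of dimension at most a fixed $D$. For instance, $V_i$ may be spanned by the mode-$i$ estimates of the algorithm of Seddik et al. (2023), together with those of their deflation for all $\gamma$ in a finite grid.

We use Gaussian data splitting (Rasines & Young, 2023; Leiner et al., 2025). With $\zeta=n^{-3/8}$ and an independent copy $\mathcal G$ of $\mathcal W$, set
$$\mathcal T'=\frac{\mathcal T+\zeta\mathcal G/\sqrt n}{\sqrt{1+\zeta^2}},\qquad \mathcal T''=\mathcal T-\frac{\mathcal G}{\zeta\sqrt n}.\tag{7}$$
Let $(V_1,V_2,V_3)=\mathcal A(\mathcal T')$, with orthogonal projections $P_i$. Run the iteration of Theorem 3.7 on $\mathcal T''\times_1P_1\times_2P_2\times_3P_3$.

**Theorem 3.8.** In model (6), let $n\to\infty$ with $\|\mathcal S\|_F$ bounded and $r,\kappa,\Delta,\varepsilon,D$ fixed.

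1. The total variation distance between the laws of $\mathcal A(\mathcal T')$ and $\mathcal A(\mathcal T)$ tends to zero.
2. Consider the event that $\tilde{\mathcal S}=\sum_jP_1x_j\otimes P_2y_j\otimes P_3z_j$ has spectral norm at least $1/\kappa$ and, after normalizing its third factors, satisfies Assumption 3.1. On this event, outside a set of vanishing probability, the $m$-th block is $\varepsilon$-accurate for $\tilde{\mathcal S}$. In that case, for each $j$, some output has unit factors $\hat u,\hat v,\hat w$ with
$$|\langle\hat u,\bar x_j\rangle|\ge\sqrt{1-\varepsilon^2}\,\max_{u\in V_1,\,|u|=1}|\langle u,\bar x_j\rangle|,$$
and likewise for $\hat v$ and $\hat w$.

*Proof.* See Appendix B.4.

So whenever the competing estimates jointly separate the components, one run matches their best linear combination, for all components and modes at once. No model parameter is estimated.

## 4. Conclusion and Future Work

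Correlation between components does not prevent exact recovery by rank-one deflation. Relaxed steps on two modes orthogonalize the components, even when they follow only local maxima.

Our results have three limitations. (i) Theorem 3.2 gives no rate, and the powers of $r$ in Theorem 3.4 are not optimized. (ii) The noise tolerance $\nu$ comes from compactness and is not explicit. Moreover, Theorem 3.7 uses best rank-one approximations of a large noisy tensor, for which no efficient algorithm is known at constant signal strength. (iii) Our potential needs dual bases in two modes, so it does not apply to overcomplete order-three tensors.

## A. Some Key Lemmas

Throughout this appendix, $\mathcal T=\mathcal S$, the pair $(u_k,v_k)$ is a leading singular pair of $\mathcal T_k(w_k)$, and $\lambda_k\ge\chi\|\mathcal T_k\|$ with $\chi\in(0,1]$.

The tensor $\mathcal T_k$ has the form (3) with factor matrices $X_k=A_kX$ and $Y_k=B_kY$. Since $u_k$ and $v_k$ lie in their column spaces, these spaces never change. We may therefore assume $p_1=p_2=r$.

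We often drop the index $k$. From now on, $x_j,y_j$ denote the *current* columns and $x_j^0,y_j^0$ the initial ones. The dual bases $x_j^*,y_j^*$ are the columns of $X_k^{-\top},Y_k^{-\top}$. Put
$$\theta=1-(1-\gamma)^2\le2\gamma,\qquad \eta=(1-\gamma)^{-2}-1\le6\gamma,\qquad\text{so that}\quad\eta(1-\theta)=\theta.$$
Define the alignments
$$a_j=\langle\bar x_j,u\rangle,\quad b_j=\langle\bar y_j,v\rangle,\quad a_j^*=\langle\bar x_j^*,u\rangle,\quad b_j^*=\langle\bar y_j^*,v\rangle,$$
and the strengths
$$s_j=\frac{|x_j|}{|y_j^*|},\qquad s_j'=\frac{|y_j|}{|x_j^*|},\qquad \mu_j=\frac1{|x_j^*||y_j^*|},\qquad\beta_j=|x_j||y_j|.$$
We have $|x_j||x_j^*|\ge1$, $|y_j||y_j^*|\ge1$ and $s_j=\mathcal T_k(\bar x_j,\bar y_j^*,z_j)$, and symmetrically for $s_j'$. Hence
$$\mu_j\le s_j,\,s_j'\le\min\{\beta_j,\|\mathcal T_k\|\}.\tag{8}$$
The $2r$ *potentials* are
$$\ell_j=2\log(|x_j||y_j^*|),\qquad \ell_j'=2\log(|y_j||x_j^*|).$$
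They satisfy $\ell_j+\ell_j'\ge0$ and
$$|x_j|^2=s_je^{\ell_j/2},\qquad |x_j^*|^2=e^{\ell_j'/2}/s_j'.\tag{9}$$
Their sum is $L_k=\Phi(X_k)+\Phi(Y_k)$, where $\Phi(X)=\sum_j2\log(|x_j||x_j^*|)$.

Finally, let $J=J_k$ maximize $|\langle z_j,w_k\rangle|$, and set $g_k=\sum_{j\ne J}(a_j^2+b_j^2)$. Every statement below also holds with the first two modes exchanged.

**Lemma A.1 (Potential).** Let $\rho_j=s_j\langle z_j,w\rangle/\lambda$. Then
$$\mathcal T_k(w)\bar y_j^*=\lambda\rho_j\bar x_j,\qquad|\rho_j|\le1,\qquad b_j^*=\rho_ja_j,\tag{10}$$
and
$$\ell_j(k+1)-\ell_j(k)\le\theta a_j^2\big[\eta(1-a_j^2)-(1-\rho_j^2)\big].\tag{11}$$

*Proof.* The first identity follows from $\langle y_i,y_j^*\rangle=\mathbf 1_{i=j}$. Taking its norm, and its inner product with $u$, gives the rest of (10).

A step replaces $x_j$ by $(I-\gamma uu^\top)x_j$ and $y_j^*$ by $(I-\gamma vv^\top)^{-1}y_j^*$. It therefore multiplies $e^{\ell_j}$ by
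$$(1-\theta a_j^2)(1+\eta\rho_j^2a_j^2)=1+\theta\eta a_j^2(1-a_j^2)-\eta(1-\theta a_j^2)(1-\rho_j^2)a_j^2.$$
Now use $\eta(1-\theta a_j^2)\ge\theta$ and $\log(1+x)\le x$. ∎

**Lemma A.2 (Orthogonality defect).** Let $\bar Q$ be the Gram matrix of the $\bar x_j$, and let $d=\|\bar Q-I\|_F$.

1. If $d\le1/2$, then $\Phi(X)\le2d^2$.
2. Always $d^2\le16r^2\min\{1,\Phi(X)\}$.
3. Always $1-a_J^2\le4\sum_{j\ne J}a_j^2+16\Phi(X)$.

*Proof.* Let $\sigma_i$ be the eigenvalues of $\bar Q$, which sum to $r$. We have $\Phi=\sum_j\log(\bar Q^{-1})_{jj}$. Hadamard's inequality and $\log x\le x-1$ give
$$\sum_i(\sigma_i-1-\log\sigma_i)\le\Phi\le\operatorname{tr}\bar Q^{-1}-r=\sum_i\frac{(\sigma_i-1)^2}{\sigma_i}.$$
The upper bound proves the first claim.

The other claims are trivial if $\Phi>1/16$. Otherwise, the inequality $\sigma-1-\log\sigma\ge\frac14\min\{1,(\sigma-1)^2\}$ gives $d^2\le4\Phi\le1/4$. This proves the second claim and shows $\bar Q\succeq I/2$. Consequently
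$$1-a_J^2=|u-a_J\bar x_J|^2\le2\sum_{j\ne J}(a_j-a_J\bar Q_{jJ})^2\le4\sum_{j\ne J}a_j^2+4d^2.\qquad∎$$

**Lemma A.3 (Decay).** Let $H=r\log(24/\chi^2)$. The norm $\|\mathcal T_k\|$ is nonincreasing. For $k\le k'$ and $\Gamma=\sum_{l=k}^{k'-1}\gamma_l$,
$$\|\mathcal T_{k'}\|\le2^{1-\Gamma/(2H)}\|\mathcal T_k\|.$$

*Proof.* The updates are contractions, which gives monotonicity. Suppose $\|\mathcal T_{k'}\|\ge\|\mathcal T_k\|/2$. Put $F_l=A_lA_k^{-1}$ and $N_l=F_l^{-1}F_l^{-\top}$. Then $N_{l+1}=N_l+\eta_lf_lf_l^\top$, where
$$f_l=F_l^{-1}u_l=\lambda_l^{-1}\,\mathcal T_k\big(\cdot,(B_lB_k^{-1})^\top v_l,w_l\big)$$
has norm at most $2/\chi$ for $k\le l<k'$. Thus $\operatorname{tr}N_{k'}\le r+24\Gamma/\chi^2$, whereas $\det N_{k'}=\prod_l(1-\gamma_l)^{-2}\ge e^{2\Gamma}$. The arithmetic–geometric mean inequality gives
$$e^{2\Gamma/r}\le1+\frac{24\Gamma}{r\chi^2}\le\frac{24}{\chi^2}e^{\Gamma/r},$$
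so $\Gamma\le H$.

Hence the norm halves over any stretch with step sum above $H$. Split $[k,k')$ into stretches with step sums in $(H,2H]$ and a remainder with sum at most $H$. ∎

**Lemma A.4 (Balance).** Suppose that, up to some time, no potential exceeds its initial value by more than $U\ge0$. Put $\kappa_1=\kappa e^U$ and $m_0=\chi/(40\kappa_1\sqrt H)$. Then up to that time, for all $i,j$,
$$\beta_j\le\kappa_1\mu_j,\qquad \mu_j\ge m_0\|\mathcal T_k\|,\qquad |x_j||x_i^*|\le\Omega:=\sqrt{\kappa_1/m_0}.$$

*Proof.* Initially $e^{(\ell_j+\ell_i')/2}=|x_j||x_i^*||y_i||y_j^*|\le\kappa$, so this quantity stays at most $\kappa_1$. The case $i=j$ is the first claim.

Consider the ratio $\mu_j/\|\mathcal T_k\|$. It starts at a value at least $1/\kappa>8m_0$. In one step it loses at most a factor $(1-\gamma)^{-2}\le4$. While it is at most $8m_0$, (8) and (10) show that a step decreases $\log\mu_j$ by at most
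$$\frac\eta2(a_j^{*2}+b_j^{*2})\le6\gamma\Big(\frac{\beta_j}{\lambda}\Big)^2\le6\gamma\Big(\frac{8\kappa_1m_0}{\chi}\Big)^2=\frac{0.24\,\gamma}{H}.$$
Since $0.24<(\log2)/2$, Lemma A.3 shows that the ratio loses at most a factor 2 over any stretch of such steps. It therefore never falls below $m_0$.

The last claim follows from (8) and (9), since $|x_j|^2|x_i^*|^2\le\kappa_1s_j/s_i'\le\kappa_1/m_0$. ∎

**Lemma A.5 (Output).** In the setting of Lemma A.4, if $g_k\le1$, then
$$\|\mathcal R_k-\mathcal S_J\|_F\le2r^3\kappa\,\Omega^2\sqrt{g_k}\;\|\mathcal S_J\|_F.$$

*Proof.* Expanding $u$ and $v$ in the current bases gives
$$\mathcal R_k=\sum_{i,i',j}\pi_{ij}\,\pi'_{i'j}\;x_i^0\otimes y_{i'}^0\otimes z_j,$$
where $\pi_{ij}=\langle x_i^*,u\rangle\langle x_j,u\rangle$ and $\pi'_{ij}=\langle y_i^*,v\rangle\langle y_j,v\rangle$.

Always $|\pi_{ij}|\le\Omega$. Since $|a_i^*|\le|b_i|$, we have $|\pi_{ij}|\le\Omega\sqrt{g_k}$ unless $i=j=J$. Since $\sum_i\pi_{ii}=1$, we also have $|\pi_{JJ}-1|\le\Omega g_k$. The same bounds hold for $\pi'$. Finally, $|x_i^0||y_{i'}^0|\le\kappa\|\mathcal S_J\|_F$. ∎

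**Lemma A.6 (Flat directions).** Let $(u,v,w)$ be a second-order point of any tensor $\mathcal T$. If $\mathcal T(w)v'=\lambda u'$ and $\mathcal T(w)^\top u'=\lambda v'$, then for every $h$,
$$\mathcal T(u',v,h)+\mathcal T(u,v',h)=2\lambda\langle u,u'\rangle\langle w,h\rangle.\tag{12}$$

*Proof.* The hypotheses give $\langle u,u'\rangle=\langle v,v'\rangle$ and $|u'|=|v'|$. By (1), identity (12) holds when $(u',v')=(u,v)$, and also when $h=w$. By linearity, we may assume $u'\perp u$, $v'\perp v$ and $h\perp w$.

Apply (2) with $w'=\epsilon h$. The terms of order zero in $\epsilon$ cancel, so the term of order one must vanish. ∎

## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.2

By (11), a step increases each potential by at most $12\gamma_k^2$, which is summable. Since $\ell_j+\ell_j'\ge0$, each potential is also bounded below, so it converges. Lemma A.4 applies at all times, so $\operatorname{cond}(X_k)$ and $\operatorname{cond}(Y_k)$ are bounded.

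#### B.1.1. A limiting path

We pass to continuous time, as in Benaïm et al. (2005). For invertible $X,Y$, let $\mathcal C(X,Y)$ be the set of second-order points of the tensor (3) whose value is at least $\chi$ times its spectral norm. This set is compact and unchanged by positive rescaling of $X$ or $Y$. The map $\mathcal C$ has a closed graph.

For each $k$, interpolate the pairs $(X_l/\|X_k\|,\,Y_l/\|Y_k\|)$, $l\ge k$, linearly at the times $\tau=\gamma_k+\dots+\gamma_{l-1}$. These paths are uniformly Lipschitz. On bounded time intervals they stay in a compact set of invertible pairs. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a path $(X(\tau),Y(\tau))$, $\tau\ge0$.

Near a time $\tau$, the closed graph property puts the velocities of the interpolations arbitrarily close to the compact convex set
$$\operatorname{conv}\big\{(-uu^\top X(\tau),\,-vv^\top Y(\tau)):\ (u,v,w)\in\mathcal C(X(\tau),Y(\tau))\big\}.$$
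The difference quotients of the limit inherit this property. So at almost every $\tau$ there is an average $\mathbb E$, with positive weights, over finitely many triples of $\mathcal C(X(\tau),Y(\tau))$ such that
$$\dot x_j=-\mathbb E[uu^\top]x_j,\qquad \dot y_j^*=\mathbb E[vv^\top]y_j^*.\tag{13}$$
Call these the *triples used at time $\tau$*. We ignore the null set of remaining times.

The potentials converge along the iteration, so they are constant on the path. By (10) and (13), $0=\dot\ell_j=-2\,\mathbb E[(1-\rho_j^2)a_j^2]$. Therefore every triple used satisfies
$$a_j\ne0\ \Longrightarrow\ \rho_j^2=1.\tag{14}$$
Let $\mathcal T_\tau$ be the tensor along the path. Lemma A.3 gives $\|\mathcal T_\tau\|\to0$. By (8) and (9),
$$s_j(\tau)\to0\quad\text{and}\quad x_j(\tau)\to0\qquad(\tau\to\infty).\tag{15}$$

#### B.1.2. The correlations are constant

For $i\ne j$, let $q_{ij}=\langle\bar x_i,\bar x_j\rangle$ and $p_{ij}=\langle\bar y_i^*,\bar y_j^*\rangle$.

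If $\rho_j^2=1$, then $\bar y_j^*$ is a leading right singular vector by (10). Thus $\mathcal T_\tau(w)^\top\bar x_j=\lambda\rho_j\bar y_j^*$. Taking the inner product with $\bar y_i^*$ gives
$$\rho_j^2=1\ \Longrightarrow\ p_{ij}=\rho_i\rho_j\,q_{ij}.\tag{16}$$
Moreover, by (10) and (13),
$$\frac{d}{d\tau}\langle x_i,x_j\rangle=-2|x_i||x_j|\,\mathbb E[a_ia_j],\qquad \frac{d}{d\tau}\langle y_i^*,y_j^*\rangle=2|y_i^*||y_j^*|\,\mathbb E[\rho_i\rho_ja_ia_j].\tag{17}$$
By (14) and (16), the product of these two inner products has derivative zero. Since $\ell_i$ and $\ell_j$ are constant, $p_{ij}q_{ij}$ is constant.

We claim that $|p_{ij}|=|q_{ij}|$ at all times.

- Suppose $|p_{ij}|>|q_{ij}|$ at some time. While this lasts, (14) and (16) force $a_i=a_j=0$. Then $x_i,x_j,y_i^*,y_j^*$ do not move. The inequality thus lasts forever, contradicting (15).
- Suppose $|p_{ij}|<|q_{ij}|$ at some time. While this lasts, $a_ia_j=0$, so both inner products in (17) are constant. The norms $|x_i|,|x_j|$ are nonincreasing and $|y_i^*|,|y_j^*|$ are nondecreasing. Hence $|q_{ij}|-|p_{ij}|$ cannot decrease, and the inequality lasts forever. Then $\langle x_i,x_j\rangle$ is a nonzero constant, contradicting (15).

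This proves the claim. Since their product is constant, both $p_{ij}$ and $q_{ij}$ are constant by continuity.

#### B.1.3. The correlations vanish

Join $i$ and $j$ by an edge when $q_{ij}\ne0$. Suppose, for a contradiction, that this graph has a connected component $\mathcal I$ of size $d\ge2$.

**Block structure.** Let $\mathcal X$, $\mathcal Y$ and $\mathcal Z$ be the spans of the $x_j$, the $y_j^*$ and the $z_j$ over $j\in\mathcal I$. For $i\notin\mathcal I$ we have $x_i\perp\mathcal X$ and $y_i^*\perp\mathcal Y$. By duality, the $y_j$ with $j\in\mathcal I$ span $\mathcal Y$, and the other $y_i$ are orthogonal to it. So every slice is block diagonal, with a block $M(h):\mathcal Y\to\mathcal X$ given by $M(h)y_j^*=\langle z_j,h\rangle x_j$.

Write $u_{\mathcal I},v_{\mathcal I}$ for the projections of $u,v$ on $\mathcal X,\mathcal Y$. Call a triple used *active* if $u_{\mathcal I}\ne0$. Call a time *active* if it uses an active triple. At inactive times, $\dot s_j=0$ for $j\in\mathcal I$. By (15), the active times are therefore unbounded.

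**Active triples at a given time share their third vector.** For an active triple, $\rho_j^2=1$ for some $j\in\mathcal I$. By (16) and $|p_{ij}|=|q_{ij}|$, this property spreads along the edges, and $\rho_i\rho_j=p_{ij}/q_{ij}$ on each edge. Thus $(\rho_j)_{j\in\mathcal I}=\pm\sigma$, for a sign vector $\sigma$ that depends on neither the triple nor the time.

Replacing $(v,w)$ by $(-v,-w)$ if necessary, we take the sign to be $+$. Then
$$\langle z_j,w/\lambda\rangle=\sigma_j/s_j(\tau)\qquad(j\in\mathcal I).\tag{18}$$
Apply (12) with $(u',v')=(u_{\mathcal I},v_{\mathcal I})$. It gives $\mathcal T_\tau(u_{\mathcal I},v_{\mathcal I},\cdot)=\lambda|u_{\mathcal I}|^2w$, so $w\in\mathcal Z$.

The map $Z:h\mapsto(\langle z_j,h\rangle)_{j\in\mathcal I}$ is injective on $\mathcal Z$ and independent of time. Consider the distance from $(\sigma_j/s_j(\tau))_{j\in\mathcal I}$ to the range of $Z$. It is locally Lipschitz, vanishes at active times, and has zero derivative at inactive times. Its derivative thus vanishes almost everywhere, and it is identically zero.

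Hence there is a unique locally Lipschitz $\omega(\tau)\in\mathcal Z$ with $\langle z_j,\omega\rangle=\sigma_j/s_j$ for $j\in\mathcal I$. By (18), every active triple has $w/\lambda=\omega(\tau)$.

**Active triples do not span the block.** Fix an active time. Every $\bar y_j^*$, $j\in\mathcal I$, is a leading singular vector, so $M(\omega)$ is an isometry. Define $N(h)=M(h)M(\omega)^{-1}$ on $\mathcal X$. Then
$$N(h)x_j=\frac{\langle z_j,h\rangle}{\langle z_j,\omega\rangle}\,x_j\qquad(j\in\mathcal I).\tag{19}$$
Apply (12) with an arbitrary $u'\in\mathcal X$ and $v'=M(\omega)^{-1}u'$. For every active triple and every $h$, it gives
$$\operatorname{sym}N(h)\,u_{\mathcal I}=\frac{\langle\omega,h\rangle}{|\omega|^2}\,u_{\mathcal I}.\tag{20}$$

Let $\Sigma=\mathbb E[u_{\mathcal I}u_{\mathcal I}^\top]$. If $\Sigma$ had rank $d$, then (20) would make $N(h)$ skew-symmetric for all $h\perp\omega$. Its real eigenvalues (19) would vanish. All $z_j$, $j\in\mathcal I$, would then be collinear with $\omega$, contrary to Assumption 3.1. So $\operatorname{rank}\Sigma\le d-1$.

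**The block decays too slowly.** Put $k_j=-\frac{d}{d\tau}\log s_j$. By (9), this also equals $-\frac{d}{d\tau}\log|x_j|^2$. By (19), $N(\dot\omega)x_j=k_jx_j$. Since the correlations are constant, for all $i,j\in\mathcal I$,
$$2x_i^\top\Sigma x_j=-\frac{d}{d\tau}\langle x_i,x_j\rangle=\frac{k_i+k_j}2\langle x_i,x_j\rangle=x_i^\top\operatorname{sym}N(\dot\omega)\,x_j.$$
Thus $\operatorname{sym}N(\dot\omega)=2\Sigma$.

The range of $\Sigma$ is spanned by the vectors $u_{\mathcal I}$. By (20), every nonzero eigenvalue of $2\Sigma$ equals $\frac{d}{d\tau}\log|\omega|$, which is therefore positive. Taking traces,
$$\sum_{j\in\mathcal I}k_j\le(d-1)\frac{d}{d\tau}\log|\omega|.$$
At inactive times both sides vanish. Consequently the function
$$\Psi(\tau)=\sum_{j\in\mathcal I}\log\frac1{s_j}-(d-1)\log|\omega|$$
is nonincreasing.

At active times, however, $|\omega|=1/\lambda\le1/(\chi\|\mathcal T_\tau\|)$. Together with $s_j\le\|\mathcal T_\tau\|$, this gives
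$$\Psi(\tau)\ge\log\frac1{\|\mathcal T_\tau\|}+(d-1)\log\chi.$$
The right side tends to infinity, a contradiction.

So all $q_{ij}$ and $p_{ij}$ vanish, and $X(0),Y(0)$ have orthogonal columns. Since $L_k$ converges, its limit is zero. Lemma A.2 now gives the first assertion of the theorem.

#### B.1.4. Convergence of the outputs

Take any subsequential limit of $(X_k/\|X_k\|,\,Y_k/\|Y_k\|,\,u_k,v_k,w_k)$. It is a second-order point of a tensor whose first two factor matrices have orthogonal columns. The slices of this tensor are diagonal in the bases $\bar x_j,\bar y_j$. So $b_j=\rho_ja_j$, and $a_j\ne0$ implies $\rho_j^2=1$.

For $j$ with $a_j\ne0$, apply (12) with $(u',v')=(\bar x_j,\rho_j\bar y_j)$. It gives $a_j\beta_j\langle z_j,h\rangle=0$ for all $h\perp w$, so $z_j=\pm w$. Only one index can have this property.

It follows that $g_k\to0$, and Lemma A.5 gives the second assertion.

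Finally, suppose that $j\ne J_k$ for all large $k$. Then $a_j,b_j\to0$, so step $k$ decreases $\log\beta_j$ by $o(\gamma_k)$. This contradicts Lemma A.3, because $\beta_j\le\kappa_1\|\mathcal T_k\|$ and $\sum\gamma_k=\infty$. ∎

### B.2. Proof of Theorem 3.4

Put $\delta=t\Delta/8$ and $\hat L_k=\min\{1,L_k\}$. Note that $L_0\le2r\log\kappa\le2\Lambda$.

#### B.2.1. One step

For a unit vector $h\perp w$, the peak inequalities at $w\pm th$ give $\|\mathcal T_k(h)\|\le(1+\delta)\lambda/t$. Hence $\|\mathcal T_k\|\le2\lambda/t$, and Appendix A applies with $\chi=t/2$ and $H\le4\Lambda$.

Let $\varphi_j\in[0,\pi/2]$ be the angle between the lines of $w$ and $z_j$. The sine is a metric on lines, so $\sin\varphi_j\ge\Delta/2$ for $j\ne J$. For such $j$, choose $h\perp w$ of length $t$ with $|\langle z_j,w+h\rangle|=\cos\varphi_j+t\sin\varphi_j$. Applying $\mathcal T_k(w+h)$ to $\bar y_j^*$ gives
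$$s_j(\cos\varphi_j+t\sin\varphi_j)\le(1+\delta)\lambda.$$
Therefore
$$|\rho_j|\le\frac{1+\delta}{1+4\delta}\le1-\delta\qquad(j\ne J).\tag{21}$$
The same holds with the modes exchanged.

This has two consequences. First, $|\bar x_j-\bar x_j^*|^2=2-2/(|x_j||x_j^*|)\le2\log(|x_j||x_j^*|)$. So the vectors $(a_j,b_j)_{j\ne J}$ and $(a_j^*,b_j^*)_{j\ne J}$ are at distance at most $\sqrt{L_k}$. Their norms are $\sqrt{g_k}$ and at most $(1-\delta)\sqrt{g_k}$. Hence
$$g_k\le L_k/\delta^2.\tag{22}$$

Second, let $e_k=\theta\eta\,[(1-a_J^2)+(1-b_J^2)]$. Once the constant $C$ in $K$ is fixed, we choose $c$ so small that
$$\eta\le\delta/32,\qquad\theta\eta K\le10^{-6}\delta.$$
By (11) and (21), step $k$ increases each potential by at most $e_k$. Summing (11) and using Lemma A.2, we also get
$$L_{k+1}\le L_k-\frac{\theta\delta}2g_k+e_k,\qquad e_k\le\frac{\theta\delta}8g_k+16\theta\eta\hat L_k.\tag{23}$$

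#### B.2.2. One block

Consider the block that starts at $k=mK$. Put $G=\theta\sum_lg_l$ and $E=\sum_le_l$, with sums over $k\le l<k+K$. We have $E\le2\theta\eta K\le1$. By (23), $\hat L_{l+1}\le(1+16\theta\eta)\hat L_l$, so
$$\hat L_l\le2\hat L_k\qquad(k\le l\le k+K).\tag{24}$$
We prove by induction on $m$ that
$$G\ge\frac{\hat L_k}{400},\qquad E\le\frac{\delta G}4\le L_k-L_{k+K}.\tag{25}$$

**Every column shrinks.** By the induction hypothesis, the $e_l$ of the earlier blocks sum to at most $L_0$. So Lemma A.4 applies up to time $k+K$ with $U=2\Lambda+1$. It gives $1/m_0,\ \Omega\le e^{C_1\Lambda}$ for an absolute constant $C_1$.

By (8), (9) and Lemma A.3, if $C$ is large enough,
$$\frac{|x_j(k+K)|^2}{|x_j(k)|^2}\le\frac{e^{1/2}\,\|\mathcal T_{k+K}\|}{m_0\|\mathcal T_k\|}\le\frac{e^{1/2}}{m_0}\,2^{1-\gamma K/(2H)}\le\frac1{100r}.\tag{26}$$

**Correlation forces progress.** Let $\Xi$ be the $r\times K$ matrix with entries $\Xi_{jl}=\sqrt\theta\,\langle x_j(l),u_l\rangle/|x_j(k)|$. Summing the identity $X_{l+1}^\top X_{l+1}=X_l^\top X_l-\theta X_l^\top u_lu_l^\top X_l$ over the block gives
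$$\bar Q_k=F\bar Q_{k+K}F+\Xi\Xi^\top,\qquad F=\operatorname{diag}\Big(\frac{|x_j(k+K)|}{|x_j(k)|}\Big).\tag{27}$$

Write $\Xi=\Xi_0+\Xi_1$, where $\Xi_0$ keeps only the entries $(J_l,l)$. Then $\Xi_0\Xi_0^\top$ is diagonal, with entries at most one by (27). Also $\|\Xi_1\|_F^2\le G$, because column norms do not increase. So the off-diagonal part of $\Xi\Xi^\top$ has Frobenius norm at most $2\sqrt G+G$.

By Lemma A.2, (24) and (26), the off-diagonal part of $F\bar Q_{k+K}F$ has Frobenius norm at most $4r(2\hat L_k)^{1/2}/(100r)$. Thus
$$\|\bar Q_k-I\|_F\le2\sqrt G+G+0.06\,\hat L_k^{1/2}.$$
If $G<\hat L_k/400$, the right side is at most $\hat L_k^{1/2}/4$. Lemma A.2 then gives $\Phi(X_k)\le\hat L_k/8$, and likewise for $Y_k$. So $0<L_k\le\hat L_k/4$, which is impossible. This proves the first inequality in (25).

Now (23) and (24) give $E\le\delta G/8+32\theta\eta K\hat L_k\le\delta G/4$. They also give $L_k-L_{k+K}\ge\delta G/2-E\ge\delta G/4$. The induction is complete.

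#### B.2.3. Conclusion

Let $\psi(x)=\log x$ for $x\le1$ and $\psi(x)=x-1$ for $x\ge1$. This function is increasing and concave, with $\psi'(x)=1/\min\{1,x\}$ and $x\le e^{\psi(x)}$. By (25), each block decreases $\psi(L)$ by at least $\delta/1600$, unless $L$ is already zero. Hence
$$L_{mK}\le\exp(2\Lambda-\delta m/1600).$$

Take $m$ as in the theorem, and note that $2r^3\kappa\Omega^2/\delta\le e^{C_2\Lambda}$ for an absolute constant $C_2$. Then (22), (24) and Lemma A.5 put every output $\mathcal R_l$ of block $m$ within $\varepsilon\|\mathcal S_{J_l}\|_F$ of $\mathcal S_{J_l}$.

Suppose some $j$ equals no $J_l$ in this block. Then row $j$ of $\Xi$ belongs to $\Xi_1$, so (26) and (27) give $G\ge1/2$. But (25) gives $G\le4L_{mK}/\delta<1/2$. Every term is therefore approximated. ∎

### B.3. Proofs of Propositions 3.5 and 3.6

**Proposition 3.5.** Algorithm 1 starts with $\|\mathcal T(w)\|\ge\|\mathcal T\|/\sqrt r$, and each move multiplies this value by more than $\sqrt{1+\varrho^2}$. So there are $O(\varrho^{-2}\log r)$ moves, each requiring at most $2r$ tests.

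At termination, convexity gives $\|\mathcal T(w+h)\|\le(1+\varrho^2)\|\mathcal T(w)\|$ for $h$ in the convex hull of the vectors $\pm\varrho h_i$. This hull contains the ball of radius $t=\varrho/\sqrt r=\Delta/(8r)$ in $V\cap w^\perp$. Components of $h$ orthogonal to $V$ do not affect the slice. Since $\varrho^2=t\Delta/8$, the vector $w$ is a $t$-peak. ∎

**Proposition 3.6, first part.** If $B_k=I$ and (1) holds, then $\mathcal R_k=\mathcal S(\cdot,v_k,w_k)\otimes v_k\otimes w_k$. Tensors of this form, with unit $v_k,w_k$, make up a compact set.

This set could contain $\mathcal S_1$ only if $\mathcal S(\cdot,\bar y_1,z_1)$ were collinear with $x_1$. But that vector has the nonzero coefficient $\langle y_2,\bar y_1\rangle\langle z_2,z_1\rangle$ on $x_2$. The same argument applies to $\mathcal S_2$.

**Second part.** Let $\epsilon^2$ be the largest odd power of $1-\gamma$ not exceeding $\gamma/2$. Then $\gamma/8\le\epsilon^2\le\gamma/2$. With $e_1,e_2$ the standard basis of $\mathbb R^2$, take
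$$\mathcal S=(e_1+\epsilon e_2)^{\otimes3}+(e_1-\epsilon e_2)^{\otimes3}.$$
Here $\Delta=2\epsilon/(1+\epsilon^2)$ and $\kappa=\epsilon^{-2}$, which satisfy the stated bounds.

If $A_k=B_k=\operatorname{diag}(d_1,d_2)$ with $d_1,d_2>0$, then
$$\mathcal T_k(w)=\begin{pmatrix}w_1\sigma_1&w_2\epsilon\sqrt{\sigma_1\sigma_2}\\ w_2\epsilon\sqrt{\sigma_1\sigma_2}&w_1\sigma_2\end{pmatrix},\qquad\sigma_1=2d_1^2,\quad\sigma_2=2\epsilon^2d_2^2.$$
Suppose $\sigma_1/\sigma_2$ is an odd integer power of $1-\gamma$, as it is initially. Let $\sigma_i$ be the larger value and $\sigma_{i'}$ the smaller. Then $\sigma_i/\sigma_{i'}\ge1/(1-\gamma)>1+2\epsilon^2$. For unit $w$ with $0\le w_1<1$,
$$\det\big(\sigma_iI-\mathcal T_k(w)\big)=\sigma_i(1-w_1)\big[\sigma_i-w_1\sigma_{i'}-(1+w_1)\epsilon^2\sigma_{i'}\big]>0.$$
The diagonal entries of $\sigma_iI-\mathcal T_k(w)$ are positive, so this matrix is positive definite. Since $\mathcal T_k(w)$ has nonnegative trace, $\|\mathcal T_k(w)\|<\sigma_i$.

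Up to signs, the only best triple is therefore $(e_i,e_i,e_1)$. The step multiplies $\sigma_i$ by $(1-\gamma)^2$ and preserves our hypotheses. By induction, every output has third factor collinear with $e_1$, which keeps it away from both terms. ∎

### B.4. Proofs of Theorems 3.7 and 3.8

**Theorem 3.7.** Choose $\gamma,K,m$ by Theorem 3.4, with $t=\Delta/4$ and accuracy $\varepsilon/2$. Suppose no $\nu$ works. Then there are failing runs on inputs $\mathcal S^{(q)}+\mathcal E^{(q)}$ with $\|\mathcal E^{(q)}\|/\|\mathcal S^{(q)}\|\to0$.

Rescale so that $\|X^{(q)}\|=\|Y^{(q)}\|=1$. Then $\|\mathcal E^{(q)}\|\to0$. Embed each mode isometrically in $\ell^2$, with the signal factors in a fixed copy of $\mathbb R^r$. Along a subsequence, these factors converge to those of a signal $\mathcal S$ satisfying Assumption 3.1 with the same constants.

We show by induction on $k$ that, along further subsequences, $A_k^{(q)}$ and $B_k^{(q)}$ converge in operator norm to the matrices of a run on $\mathcal S$ with best rank-one approximations. If this holds at step $k$, then $\mathcal T_k^{(q)}\to\mathcal T_k$ in spectral norm, and $\lambda_k^{(q)}\to\|\mathcal T_k\|>0$. By (1), the distances from $u_k^{(q)},v_k^{(q)},w_k^{(q)}$ to $\mathbb R^r$ tend to zero. A subsequence of these triples thus converges in norm, and its limit maximizes $\mathcal T_k$. This gives the claim at step $k+1$.

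Only $(m+1)K$ steps are involved, and the inverses in (5) have norm at most $2^{(m+1)K}$. So the outputs of block $m$ converge in Frobenius norm to those of a noiseless run. That block is $\varepsilon/2$-accurate, which contradicts the failure for large $q$. ∎

**Theorem 3.8.** The tensors $\mathcal T'$ and $\mathcal T$ are Gaussian with the same covariance $I/n$. Their means differ by at most $\zeta^2\|\mathcal S\|_F/2$ in Frobenius norm. Their Kullback–Leibler divergence is therefore at most $n\zeta^4\|\mathcal S\|_F^2/8=O(n^{-1/2})$. Pinsker's inequality gives the first assertion.

The jointly Gaussian tensors $\mathcal W+\zeta\mathcal G$ and $\mathcal W-\mathcal G/\zeta$ are uncorrelated. So $\mathcal T''$ is independent of the projections $P_i$. The compressed tensor equals $\tilde{\mathcal S}+\tilde{\mathcal E}$, where
$$\mathbb E\|\tilde{\mathcal E}\|_F^2\le D^3(1+\zeta^{-2})/n\to0.$$
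Thus $\|\tilde{\mathcal E}\|\le\nu/\kappa$ with probability tending to one. On the stated event, Theorem 3.7 then gives $\varepsilon$-accuracy.

Let $\mathcal R$ be an output approximating the term $\tilde{\mathcal S}_j$, and let $\hat u\in V_1$ be its unit first factor. Applying $I-\hat u\hat u^\top$ to the first mode of $\mathcal R-\tilde{\mathcal S}_j$ gives $\sin\angle(\hat u,P_1x_j)\le\varepsilon$. Hence
$$|\langle\hat u,\bar x_j\rangle|=|\langle\hat u,P_1\bar x_j\rangle|\ge\sqrt{1-\varepsilon^2}\,|P_1\bar x_j|.$$
The quantity $|P_1\bar x_j|$ is the maximum in the statement. The other two modes are identical. ∎

## C. Algorithms

**Algorithm 1: Peak search**

*Input:* a tensor $\mathcal T$ of rank at most $r$, and $\Delta$.

1. Let $V$ be the span of the third-mode fibers of $\mathcal T$, and set $\varrho=\Delta/(8\sqrt r)$.
2. Let $w\in V$ be the SVD initialization of §2.2.
3. Choose an orthonormal basis $(h_i)$ of $V\cap w^\perp$.
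4. If some $w'=w\pm\varrho h_i$ satisfies $\|\mathcal T(w')\|>(1+\varrho^2)\|\mathcal T(w)\|$, replace $w$ by $\bar w'$ and return to step 3.

*Output:* $w$ and a leading singular pair $(u,v)$ of $\mathcal T(w)$.

**Algorithm 2: Iterated orthogonalized deflation**

*Input:* a tensor $\mathcal T$ and steps $(\gamma_k)$.

Set $A_0=I$ and $B_0=I$. For $k=0,1,\dots$:

1. Select a triple for $\mathcal T\times_1A_k\times_2B_k$. Use a local maximum reached by ascent from the SVD initialization (Theorem 3.2), Algorithm 1 (Theorem 3.4), or a best rank-one approximation (Theorems 3.2, 3.4 and 3.7).
2. Output $\mathcal R_k$ as in (5).
3. Update $A_k$ and $B_k$ by (4).
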